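# BALANCE VERSUS SYNCHRONIZATION: OPTIMAL POSITION SCHEDULERS FOR MULTI-BIT LLM WATERMARKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-bit watermarks allow text from a large language model (LLM) to be traced to a user or a model version. Many of them split the message into $H$ positions and rely on a scheduler to decide which position each token carries. The scheduler should spread tokens evenly in whichever excerpt is examined, and one edit should not reassign many other tokens. The scheduler of MirrorMark was proposed to meet both goals. We determine how far they are compatible.

We normalize mean-square imbalance so that round robin has value 1, and damage per edit so that context hashing has value 1. For fixed $H$, texts of $T$ tokens and any non-integer $d>1$, we prove that if either quantity is held to $d$, the least possible value of the other is $\Theta(T^{1/\lfloor d\rfloor})$. The least possible sum is $\Theta(\log T)$. The lower bounds hold for all schedulers, and two new online schedulers attain them. We also show that if position counts differ by at most $D$ in every excerpt, the optimal fraction of tokens lost at edit rate $\epsilon$ is $\Theta(\epsilon^{1-1/D})$.

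## 1 INTRODUCTION

Watermarking makes LLM output recognizable by correlating it with a secret key (Aaronson & Kirchner (2022); Kirchenbauer et al. (2023); Dathathri et al. (2024)). Attribution requires the watermark to carry a message as well. A common design divides the message into $H$ symbols and lets each token carry one of them. The decoder first recovers the position of each token and then estimates each symbol from the tokens assigned to it.

This design depends on the position scheduler. MPAC (Yoo et al. (2024)) and StealthInk (Jiang et al. (2025)) hash the preceding tokens, and RSBH (Qu et al. (2024)) uses a table that equalizes expected frequencies. These rules confine the effect of an edit, but the actual counts fluctuate. Round robin equalizes the counts, but one deletion shifts every later assignment. Jiang et al. (2026) identified this conflict and addressed it in MirrorMark with the Content-Anchored Balanced Scheduler (CABS), which balances counts inside frames delimited by hashed anchors. Their ablations show that balance matters for decoding. They leave open whether a scheduler can be nearly as balanced as round robin and nearly as robust as hashing.

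In this work, we prove that no scheduler can, and we find the exact exponents of the trade-off. Bounded imbalance forces polynomial damage, and bounded damage forces polynomial imbalance. The two directions have different proofs, yet they give the same sequence of exponents $1,\frac12,\frac13,\dots$. We attain the first with a *Counter Cascade*, whose counts differ by at most $D$ in every excerpt. We attain the second with a *Transfer Ledger*, which reassigns a bounded expected number of tokens per edit and reduces the mean-square imbalance from the order $T$ of hashing to $T^{1/D}$. Either can replace CABS while keeping MirrorMark distortion-free. We know of no earlier lower bound that applies to all schedulers for this problem. Appendix A describes the closest work and the ideas we borrow.

## 2 WARM UP: ROUND ROBIN, HASHING AND CABS

### 2.1 Schedulers

A token is eligible if its context of $h$ preceding tokens has not occurred before. We call such a context an *item* and treat a text as a sequence $\boldsymbol x$ of distinct items. One token edit causes $O(h)$ insertions and deletions of items, so we count edits in items. We model the pseudorandom function as a random function.

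A *scheduler* maps a key and a text to positions $\sigma_1,\dots,\sigma_{|\boldsymbol x|}\in\mathbb Z_H$. It is *online* if $\sigma_t$ depends only on the key and $x_1,\dots,x_t$. Our lower bounds do not require this.

We take the scheduler key to be independent of the sampling key. An online scheduler fixes the position before the token is sampled, and the mirrored random values of a new context are uniform for every position. Hence MirrorMark stays distortion-free, and a generated text is independent of the scheduler key. We consider edits that are also independent of that key.

### 2.2 Imbalance and Damage

Let $n_i(t)$ be the number of items among the first $t$ that are assigned to position $i$, and put

$$Z_i(t)=Hn_i(t)-t,\qquad v=\frac{H^2-1}{12}. \tag{1}$$

Let $i$ be uniform in $\mathbb Z_H$, and let $s,t$ be independent and uniform in $\{0,\dots,|\boldsymbol x|\}$. The *imbalance* is

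$$\mathrm{Imb}=\max_{|\boldsymbol x|\le T}\frac{\mathbb E\,(Z_i(t)-Z_i(s))^2}{2v}=\max_{|\boldsymbol x|\le T}\frac{\mathbb E\operatorname{Var}_t Z_i(t)}{v}, \tag{2}$$

where the expectation includes the key. It measures the unevenness of a random excerpt. Since $\operatorname{Var}_tZ_i\le\mathbb E_tZ_i^2$, a lower bound on Imb also applies to a generation that stops at a uniformly random length. The worst-case counterpart, $\mathrm{Gap}$, is the largest difference between the counts of two positions, over all keys, texts and contiguous excerpts.

Let $S$ be the expected number of remaining items whose positions change when one item is deleted, maximized over texts of length at most $T$ and over the deleted item. By symmetry this covers insertions. The *damage* is

$$\mathrm{Dmg}=1+\frac{S}{1-1/H}. \tag{3}$$

The edited item counts as one unit. Redrawing one other item's position uniformly at random also counts as one unit.

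### 2.3 Existing Schedulers

For fixed $H$, round robin has $\mathrm{Imb}\le1$ and $\mathrm{Dmg}=\Theta(T)$. Hashing has $\mathrm{Dmg}=1$ and $\mathrm{Imb}=\Theta(T)$.

CABS assigns each item to a random least-used position and resets its counts after each frame of bounded length. Given the frame boundaries, a frame of length $r$ modulo $H$ adds to $Z_i$ an independent centered term of variance $r(H-r)$. So CABS also has $\mathrm{Imb}=\Theta(T)$ whenever a constant fraction of its frames have $r\ne0$.

## 3 TWO OPTIMAL SCHEDULERS

### 3.1 Counter Cascade

The cascade runs $D$ round-robin counters. A STOP mark tells a counter to finish its round and then pass items to the next level until a GO mark arrives. Finishing the round preserves balance, and waiting at zero lets the encoder and decoder resynchronize.

Fix $B\ge2$. The key gives each level $j$ a uniform permutation $\pi_j$ of $\mathbb Z_H$. At each level $j<D$, it marks each item STOP with probability $1/(2BH)$ and GO with probability $1/(2H)$, and otherwise leaves it unmarked. These choices are independent across items and levels.

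**Algorithm 1** Counter Cascade

```
r_j ← 0 and flag_j ← on, for j = 1,…,D
for each item:
    for j = 1,…,D:
        if its level-j mark is STOP: flag_j ← off
        if its level-j mark is GO:   flag_j ← on
        if flag_j = on or r_j ≠ 0:
            output π_j(r_j);  r_j ← (r_j + 1) mod H;  break
```

### 3.2 Transfer Ledger

The ledger starts from hashing. When a frame ends, it computes transfers that would nearly equalize the frame's counts, and later items carry them out. Larger frames correct the rounding errors of smaller ones.

Fix $R\ge2$. The key independently gives each item a uniform default position $a$, a uniform alternative position $b$, uniform offsets $o_{j,i}\in\mathbb Z_H$, and a rank in $\{0,\dots,D-1\}$ with $\Pr(\text{rank}\ge j)=R^{-j}$ for $j<D$. An item of rank at least $j$ closes a level-$j$ frame. In particular, level-0 frames are single items.

**Algorithm 2** Transfer Ledger

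```
all queues Q[i,i'] ← 0;  all vectors Y_j ← 0
for each item, with values a, b, o, rank:
    if Q[a,b] > 0: output b;  Q[a,b] ← Q[a,b] − 1
    else:          output a
    O ← unit vector e_a
    for j = 1,…,D−1:
        Y_j ← Y_j + O
        if rank < j: break
        for all i,i': P[i,i'] ← #{1 ≤ n ≤ Y_j[i] : n + o[j,i] ≡ i' mod H}
        for all i,i': Q[i,i'] ← Q[i,i'] + max(P[i,i'] − P[i',i], 0)
        for all i':   O[i'] ← Σ_i P[i,i']
        Y_j ← 0
```

We call $Y_j$ the *input* of the frame being closed, $O$ its *output*, and the units added to the queues its *requests*.

## 4 THEORETICAL TRADE-OFF FOR POSITION SCHEDULERS

Throughout, $T\ge H\ge2$ and $D\ge1$ are integers, $\gamma\in(0,\frac12]$, and $\kappa=HD/\gamma$. The letter $C$ denotes an absolute constant. The proofs are in Appendix B.

**Theorem 4.1**

**(i) Bounded imbalance.** *Every scheduler with $\mathrm{Imb}\le D+1-\gamma$, or with $\mathrm{Gap}\le D$, satisfies*
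$$\mathrm{Dmg}\ge\kappa^{-C}\,T^{1/D}. \tag{4}$$
*The Counter Cascade achieves $\mathrm{Imb}\le D$, $\mathrm{Gap}\le D$ and $\mathrm{Dmg}\le20DH(T/H)^{1/D}$.*

**(ii) Bounded damage.** *Every scheduler with $\mathrm{Dmg}\le D+1-\gamma$ satisfies*
$$\mathrm{Imb}\ge\kappa^{-C}\,T^{1/D}. \tag{5}$$
*The Transfer Ledger achieves $\mathrm{Dmg}\le D+\gamma$ and $\mathrm{Imb}\le\kappa^{C}T^{1/D}$.*

**(iii) Crossover.** *Every scheduler has $\mathrm{Imb}+\mathrm{Dmg}\ge C^{-1}\log(T/H)$. The Counter Cascade achieves $\mathrm{Imb}+\mathrm{Dmg}\le CH\log(2T/H)$.*

Part (i) comes from the congruence $Z_i(t)\equiv-t\pmod H$. A robust schedule cannot keep track of the distance modulo $H$ between two remote windows. Their values of $Z_i$ therefore spread over all residues, which adds one unit of imbalance at each scale.

Part (ii) comes from the fact that an inserted item raises some count by a whole unit, while its fair share is $1/H$. The surplus cannot be removed, only moved. To keep surpluses from accumulating, the scheduler must move each one again at every scale.

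The next theorem treats many edits and allows any *position decoder*, meaning any function of the scheduler key and the edited text. An item is *lost* if it is deleted or if the decoder gives it a position different from the encoder's.

**Theorem 4.2** *Let $1/T\le\epsilon\le1/H$.*

**(i)** *Take a uniformly random ordering of $T$ items and delete each independently with probability $\epsilon$. For every scheduler with $\mathrm{Imb}\le D+1-\gamma$ or $\mathrm{Gap}\le D$, and every position decoder, the expected fraction of lost items is at least $\kappa^{-C}\epsilon^{1-1/D}$.*

**(ii)** *Take any text of length $T$ and any attack that makes at most $\epsilon T$ insertions and deletions in expectation. Replaying the Counter Cascade with $B=\max\{2,(\epsilon H)^{-1/D}\}$ loses an expected fraction of at most $10D(\epsilon H)^{1-1/D}$.*

## 5 EVALUATIONS

### 5.1 Trade-off between Imbalance and Damage

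Table 1 compares the schedulers analytically.

Table 1: Dependence on $T$ for fixed $H$, $D$ and $\gamma$.

| Scheduler | Imb | Dmg |
|---|---|---|
| Round robin | $\le1$ | $\Theta(T)$ |
| **Cascade, $D$ levels** | $\le D$ | $\Theta(T^{1/D})$ |
| **Cascade, logarithmic depth** | $O(\log T)$ | $O(\log T)$ |
| **Ledger, $D$ levels** | $\Theta(T^{1/D})$ | $\le D+\gamma$ |
| CABS, as in Section 2.3 | $\Theta(T)$ | designed to be bounded |
| Hashing | $\Theta(T)$ | $1$ |

The exponents are sharp, but the factors $\kappa^C$ are large. We ran no experiments and make no claim about bit accuracy on short texts. The guarantee $\mathrm{Gap}\le D$ holds at every length.

### 5.2 Robustness

By Theorem 4.2, allowing counts to differ by two instead of one changes the optimal loss from a constant to $\Theta(\sqrt\epsilon)$ for fixed $H$, however long the text is.

The lower bound concerns decoders that recover positions before reading symbols, as MirrorMark does. It does not cover decoders that align the text using the watermark signal itself, as in Kuditipudi et al. (2024). The upper bounds do not cover an attacker who has learned about the scheduler key from other texts.

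## 6 CONCLUSION

We determined the optimal exponents in the trade-off between balanced allocation and robustness to edits, and gave online schedulers that attain them. Bounded imbalance and bounded damage cannot hold together, although both can be logarithmic. The optimal dependence on $H$ and the case of key-dependent edits remain open.

## A RELATED WORK

### A.1 Multi-bit watermarking

The question studied here, and the use of anchors in a balanced scheduler, come from Jiang et al. (2026). Hash-defined boundaries and hierarchies of them go back to Pugh & Teitelbaum (1989) and Muthitacharoen et al. (2001). Gilani et al. (2026) and Gloaguen et al. (2026) avoid position allocation by letting every token depend on the whole message. Our bounds do not concern those designs.

### A.2 Stable allocation and discrepancy

History-independent allocation asks for balanced *final* loads that change little under an update. Berger et al. (2022) assign $H$ items to $H$ slots with $O(\log H)$ expected changes, and Kuszmaul (2023) proves a nearly matching lower bound. Bender et al. (2026) obtain constant overload with high probability and $O(\log\log(T/H))$ expected changes. Theorem 4.1 shows that constant imbalance across the excerpts of a sequence costs polynomially many changes instead.

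Accumulating discrepancy over scales follows Roth (1954) and Schmidt (1972). A related parity obstruction appears for matchings of Poisson points on the line (Holroyd et al. (2009)). Trade-offs of the form $D$ versus $T^{1/D}$ are familiar from Bentley & Saxe (1980). The cyclic dealing in Algorithm 2 is Propp's rotor-router rule (Cooper & Spencer (2006)). Appendix B.4 uses standard resampling and first-level Fourier estimates (O'Donnell (2014)).

## B PROOF FOR THEOREMS 4.1 AND 4.2

Since $\kappa\ge4$, absolute constants can be absorbed into powers of $\kappa$. We often use the fact that $H$ real numbers at mutual distance at least 1 have mean square at least $v$ about any center. In particular, this applies to $Z_i$ at $H$ consecutive times. Disjoint runs of $H$ times cover at least half of $\{0,\dots,T\}$, so $\mathrm{Imb}\ge\frac12$.

### B.1 Counter Cascade

**Balance.** Each level outputs positions in a fixed cyclic order, so its counts in an excerpt differ by at most one. Hence $\mathrm{Gap}\le D$.

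Level $j$ contributes $H\,\mathbf 1[\pi_j^{-1}(i)<r_j(t)]-r_j(t)$ to $Z_i(t)$. Given the marks, the contributions of different levels are independent and centered. The increment of level $j$ between $s$ and $t$ has second moment $d(H-d)$, where $d=|r_j(t)-r_j(s)|$. For uniform $s,t$, the values $r_j(s),r_j(t)$ are i.i.d., so Lemma B.4 bounds the average by $2v$. Hence $\mathrm{Imb}\le D$.

**Damage.** A level passes an item on only if its most recent mark is STOP. For a fixed input, this has probability at most $1/B$. The marks of a level are independent of its input, so at most $TB^{1-D}$ items reach level $D$ in expectation. Label those items $\bot$, and label every other item by its position.

Call a STOP followed by $H-1$ items without a GO a *reset*. After a reset, the level has flag off and counter zero, whatever its earlier state. Waiting for a STOP takes $2BH$ items on average. The attempt then ends within $H-1$ further items and succeeds with probability at least $\frac12$. So the first reset ends after at most $2(2BH+H)\le5BH$ items in expectation.

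We claim that if two inputs to level $j$ have the forms $(\boldsymbol p,\boldsymbol w,\boldsymbol q)$ and $(\boldsymbol p,\boldsymbol w',\boldsymbol q)$, then in expectation at most $5(D-j)BH$ items of $\boldsymbol p$ and $\boldsymbol q$ receive different labels. For $j=D$, all labels are $\bot$. For $j<D$, count every item of $\boldsymbol q$ up to the end of its first reset as changed. Level $j$ treats $\boldsymbol p$ and the rest of $\boldsymbol q$ identically in both runs. The items it passes from these two parts form a common prefix and a common suffix of the inputs to level $j+1$. The deeper marks are independent of those inputs, so induction proves the claim.

Thus one edit changes at most $5(D-1)BH$ other labels in expectation. A lost item was deleted, had its label changed, or was originally labeled $\bot$. With $B=\max\{2,(\epsilon H)^{-1/D}\}$, the expected lost fraction is at most

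$$\epsilon+5\epsilon(D-1)BH+B^{1-D}\le10D(\epsilon H)^{1-1/D}.$$

This proves Theorem 4.2(ii). Taking $\epsilon=1/T$ gives $1+S\le10DH(T/H)^{1/D}$, and $\mathrm{Dmg}\le2(1+S)$ gives the upper bound in Theorem 4.1(i). Taking $D=\lceil\log_2(2T/H)\rceil$ gives the upper bound in (iii).

### B.2 Transfer Ledger

For $D=1$ the ledger is hashing, so let $D\ge2$. Set $R=\max\{T^{1/D},\kappa^{C_0}\}$ for a sufficiently large absolute constant $C_0$.

**Frame outputs.** Condition on the ranks. The output and requests of a frame $F$ depend only on its own items, so disjoint frames are independent. Given the input $Y$, the entry $P[i,i']$ is an unbiased rounding of $Y[i]/H$ to an adjacent integer, independently over $i$. Therefore, at every level including level 0,

$$\mathbb E\,O[i]=|F|/H,\qquad\operatorname{Var}O[i]\le H/4,\qquad|O[i]-O[i']|\le H. \tag{6}$$

**Requests are few.** Call a run *good* if no frame adds more than $R^{2/3}/D$ requests to any queue. We have
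$$|P[i,i']-P[i',i]|\le|Y[i]-Y[i']|/H+2.$$
By equation 6, $(Y[i]-Y[i'])/H$ is a sum of independent centered terms in $[-1,1]$, one for each subframe. A frame with a given level and endpoint has more than $R^{7/6}$ subframes with probability at most $(1-1/R)^{\lfloor R^{7/6}\rfloor}$. Hoeffding's inequality at threshold $R^{2/3}/(2D)$ and a union bound give

$$\Pr(\text{not good})\le DT\Big[(1-1/R)^{\lfloor R^{7/6}\rfloor}+2H^2e^{-R^{1/6}/(8D^2)}\Big]\le\frac1{RD^2T^2}, \tag{7}$$

where the last step uses $T\le R^D$ and $R\ge\kappa^{C_0}$.

In a good run, each queue is dominated by a queue $\hat Q$ that has the same service opportunities and receives $M=\lfloor R^{2/3}\rfloor$ requests at every item of positive rank. Lemma B.5 with $\mu=H^{-2}$ gives, at every time,

$$\Pr(\hat Q>0)\le H^2R^{-1/3},\qquad\mathbb E\hat Q^2\le6H^2R. \tag{8}$$

**Imbalance.** Executing all requests of a frame changes the counts by
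$$\sum_{i,i'}P[i,i'](e_{i'}-e_i)=O-Y.$$
Call a closed frame *maximal* if it lies in no closed frame of higher level. The maximal frames at time $t$ partition the first $t$ items, and telescoping gives

$$n_i(t)-\frac tH=\sum_{F\text{ maximal}}\Big(O^F[i]-\frac{|F|}H\Big)+\sum_{i'}\big(Q[i,i']-Q[i',i]\big).$$

Each level has at most $R$ maximal frames in expectation. For the top level, this follows from $T\le R^D$. So the first sum has second moment at most $DRH/4$. No queue ever exceeds $DT$, so equations 7 and 8 give $\mathbb EQ^2\le6H^2R+1$. Hence
$$\mathrm{Imb}=O\big((DH+H^4)R\big)\le\kappa^CT^{1/D}.$$

**Damage.** Compare the runs with and without an item $u$. Whenever a common item receives different positions, the $\ell_1$ distance between the two arrays of queues drops by one. Serving a common item never increases this distance. So it suffices to bound the total increase, which has three sources.

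1. The item $u$ may serve a request. Its pair $(a,b)$ is independent of the earlier queues. By equation 8, the probability that it does so in a good run is at most $H^2R^{-1/3}$.
2. Suppose $u$ has rank 0. The inputs of its level-1 frame differ by a unit vector $e_i$. If that frame closes, the extra unit is dealt to a uniform position $i'$. The requests differ by one unit if $i'\ne i$ and agree otherwise, and the outputs differ by $e_{i'}$. The same happens at each higher level. The expected total is at most $(D-1)(1-1/H)$.
3. Suppose $u$ has positive rank, which has probability $1/R$. At each level, at most two frames of one text and one frame of the other lack an identical counterpart. If both runs are good, these frames issue at most $3H^2R^{2/3}$ requests over all levels.

If either run is not good, at most $T$ items change. Altogether,
$$S\le(D-1)(1-1/H)+4H^2R^{-1/3}+2/R\le(D-1)(1-1/H)+\gamma/2.$$
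Thus $\mathrm{Dmg}\le D+\gamma$, which proves the upper bound in Theorem 4.1(ii).

### B.3 Lower Bound under Bounded Imbalance

Consider the experiment of Theorem 4.2(i). Let $\boldsymbol y$ be the edited text and $\tau$ the decoder's output. We use two properties:

- The vector $\sigma\in\mathbb Z_H^T$ is independent of the set of deleted indices.
- Given that set, the law of $\tau$ depends only on $|\boldsymbol y|$.

Call a surviving item *wrong* if $\tau$ and $\sigma$ disagree on it. Let $A\epsilon T$ be the expected number of wrong items, so that the expected lost fraction is $\epsilon(1+A)$.

**Proposition B.1** *Let $m\ge1$ and $N\ge5$ be integers with $14\epsilon HN^m\le1$. Suppose that*
$$\eta:=8\Big(\frac{1+4A/m}{N}\Big)^{1/4}\le1.$$
*Then*
$$\mathrm{Imb}\ge(1-7\epsilon HN^m)\,(m+1-16m\sqrt\eta). \tag{9}$$
*If also $H^2m\eta<1$, then $\mathrm{Gap}\ge m+1$.*

Put $L_k=HN^{k-1}$ and $\ell_k=L_1+\dots+L_k\le2L_k$. Call a wrong item *$k$-wrong* if the nearest deletion on its left, or the nearest on its right, is at a distance in $[L_k,4L_{k+1}]$. Let $\alpha_k\epsilon T$ be the expected number of such items. Each distance lies in at most two of these ranges, so

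$$\sum_k\alpha_k\le4A. \tag{10}$$

Fix $1\le k\le m$ and write $\ell=\ell_k$ and $L=L_{k+1}$. For a position $i$, define the *pattern*
$$F_t=(\mathbf 1[\sigma_{t+1}=i],\dots,\mathbf 1[\sigma_{t+\ell}=i]).$$
We first show that two remote patterns reveal little about their exact distance. Here $\mathrm{TV}$ denotes total variation distance between laws.

**Lemma B.2** *For $16L_k\le g\le2L$,*
$$\sum_i\sum_{t=0}^{T-2g}\mathrm{TV}\big((F_t,F_{t+g}),(F_t,F_{t+g+1})\big)\le\frac{40\alpha_kTL_k}{g}.$$

*Proof.* Let $E_1$ be the event that exactly one index of $(t,t+2g]$ is deleted and that it lies in $(t+3\ell,t+g-\ell]$. Define $E_2$ in the same way with $(t+g+3\ell,t+2g-\ell]$. These events are disjoint, and each has probability
$$(g-4\ell)\,\epsilon\,(1-\epsilon)^{2g-1}\ge\epsilon g/4.$$

Let $z$ be the number of deletions among the first $t$ indices. Let $\Phi$ be the pair of patterns of $\tau$ at the indices $t-z$ and $t+g-z$ of $\boldsymbol y$. The pair $(z,|\boldsymbol y|)$ has the same law given $E_1$ as given $E_2$, and therefore so does $\Phi$. Neither conditioning changes the law of $\sigma$.

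On $E_1$, the pair $\Phi$ describes the same items as $(F_t,F_{t+g+1})$. On $E_2$, it describes the same items as $(F_t,F_{t+g})$. In either case, a mismatch requires an item of
$$(t,t+\ell]\cup(t+g,t+g+\ell+1]$$
on which exactly one of $\sigma,\tau$ equals $i$. This item is at a distance between $\ell$ and $2g$ from the single deletion, so it is $k$-wrong.

By the triangle inequality through $\Phi$, the total variation distance is at most $4/(\epsilon g)$ times the probability that such a $k$-wrong item exists. Each $k$-wrong item is counted for two values of $i$ and at most $2\ell+1\le5L_k$ values of $t$. Summing proves the lemma. ∎

Next, we show that along a long stretch, the pattern is nearly independent of the index modulo $H$.

**Lemma B.3** *Let $\psi:\{0,1\}^\ell\times\mathbb Z_H\to[0,1]$, and let $\bar\psi(F)$ be its average over the second argument. Let $i$ be uniform, and let $t\in[0,T-5L]$ be a random integer whose point masses are at most $2/T$, with $i,t,\sigma$ independent. Then*
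$$\Xi_\psi:=\frac1L\sum_{u=t}^{t+L-1}\big(\psi(F_u,u)-\bar\psi(F_u)\big)$$
*satisfies $\mathbb E|\Xi_\psi|\le\eta_k:=8\big((1+\alpha_k)/N\big)^{1/4}$.*

*Proof.* Write $\xi_u\in[-1,1]$ for the summand. Then
$$\Xi_\psi^2\le\frac1L+\frac2{L^2}\sum_{j=0}^{L-1}\ \sum_{g=1}^{L-1-j}\xi_{t+j}\,\xi_{t+j+g}.$$
Fix $j$ and put $u=t+j$. Replacing each $\xi_{u+g}$ by $H^{-1}\sum_{r=0}^{H-1}\xi_{u+g+r}$ changes the inner sum by at most $2H$.

Let $g\ge16L_k$ and $0\le r<H$. Apply Lemma B.2 at the gaps $g,\dots,g+r-1$. Averaged over $i$ and $u$, the distance between the laws of $(F_u,F_{u+g+r})$ and $(F_u,F_{u+g})$ is at most $80\alpha_kL_k/g$. If $F_{u+g+r}$ is replaced by $F_{u+g}$ in $\xi_{u+g+r}$, the average over $r$ vanishes by the definition of $\bar\psi$. So the term for $g$ has expectation at most
$$\min\{1,\,160\alpha_kL_k/g\}\le\sqrt{160\alpha_kL_k/g}.$$
Bound each term with $g<16L_k$ by 1. Summing over $g$,
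$$\mathbb E\,\Xi_\psi^2\le\frac{1+4H+32L_k}{L}+4\sqrt{\frac{160\alpha_k}N}\le\frac{37}N+51\sqrt{\frac{\alpha_k}N}\le64\sqrt{\frac{1+\alpha_k}N}.\qquad∎$$

*Proof of Proposition B.1.* Equation 10 and concavity give $\sum_{k=1}^m\eta_k\le m\eta$.

Let $i$ be uniform, and let $t_{m+1}$ be uniform in $\{0,\dots,T-7L_{m+1}\}$. Put $t_{k-1}=t_k+\Theta_k$, where the $\Theta_k$ are independent and uniform in $\{0,\dots,L_k-1\}$. Every $t_k$ is at most $T-5L_{m+1}$ and has point masses at most $1/(T-7L_{m+1}+1)\le2/T$. So Lemma B.3 applies at scale $k$ with $t=t_{k+1}$.

**Mean-square imbalance.** Let $M_k(u)=\mathbb E_\Theta Z_i(u+\Theta_1+\dots+\Theta_k)$, so that $M_0=Z_i$. Given $\sigma$ and $i$, the sequence $M_{m+1}(t_{m+1}),\dots,M_0(t_0)$ is a martingale. Hence

$$\mathbb E\operatorname{Var}\big(Z_i(t_0)\mid\sigma,i\big)\ge\sum_{k=0}^m\mathbb E\big(M_k(t_k)-M_{k+1}(t_{k+1})\big)^2. \tag{11}$$

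The term $k=0$ is at least $v$, because $L_1=H$.

For $k\ge1$, the difference $M_k(u)-Z_i(u)$ is a function $f(F_u)$ of the pattern of length $\ell_k$. Thus $M_k(u)\equiv f(F_u)-u\pmod H$. For real $c$, define
$$\psi_c(F,s)=\frac4{H^2}\operatorname{dist}\big(f(F)-s-c,\ H\mathbb Z\big)^2\in[0,1].$$
Then $(M_k(u)-c)^2\ge\frac{H^2}4\psi_c(F_u,u)$ and $\bar\psi_c\ge4v/H^2$. As a function of $c$, $\psi_c$ is $H$-periodic and $(4/H)$-Lipschitz.

Round $c=M_{k+1}(t_{k+1})$ to the nearest of $n$ equally spaced points modulo $H$, which changes $\psi_c$ by at most $2/n$. Apply Lemma B.3 to each of the $n$ points and add the errors. Since $H^2/4\le4v$, the $k$-th term of equation 11 is at least
$$v-\frac{H^2}4\Big(\frac2n+n\eta_k\Big)\ge v\Big(1-\frac8n-4n\eta_k\Big).$$
With $n=\lceil\eta^{-1/2}\rceil$, the sum is at least $v(m+1-16m\sqrt\eta)$. The uniform law on $\{0,\dots,T\}$ is pointwise at least $1-7L_{m+1}/T$ times the law of $t_0$. Since $1/T\le\epsilon$, equation 9 follows.

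**Worst-case imbalance.** Call $u$ *$k$-wide* if the maximum and minimum of $Z_i$ on $[u,u+\ell_k]$ differ by at least $k(H-1)$. Let $q_k$ be the probability that $t_k$ is $k$-wide. Each step of $Z_i$ is $H-1$ or $-1$, so $q_1=1$.

For $c\in\mathbb Z_H$, let $\psi_c(F_u,u)$ indicate that $u$ is $k$-wide and that the minimum of $Z_i$ on its window is congruent to $c$. This depends only on $F_u$ and $u\bmod H$, and $\bar\psi_c(F_u)=\mathbf 1[u\text{ is }k\text{-wide}]/H$.

Let $\phi$ be the fraction of $k$-wide indices in $[t_{k+1},t_{k+1}+L_{k+1})$, so that $\mathbb E\phi=q_k$. If their minima cover all $H$ residues, two of these minima differ by at least $H-1$. The window with the higher minimum rises a further $k(H-1)$, so $t_{k+1}$ is $(k+1)$-wide. Otherwise, a missing residue $c$ has $|\Xi_{\psi_c}|=\phi/H$. In both cases,
$$\phi\le\mathbf 1[t_{k+1}\text{ is }(k+1)\text{-wide}]+H\sum_c|\Xi_{\psi_c}|.$$
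Thus $q_{k+1}\ge q_k-H^2\eta_k$, and $q_{m+1}\ge1-H^2m\eta>0$. Since $|Z_i(t)-Z_i(s)|\le(H-1)\,\mathrm{Gap}$, we get $\mathrm{Gap}\ge m+1$. ∎

**Proof of the lower bounds in Theorems 4.2(i) and 4.1(i).** Take $m=D$ and $N=\lceil\kappa^{C_1}(1+A)\rceil$. For a large absolute constant $C_1$, we have $16D\sqrt\eta\le\gamma/3$ and $H^2D\eta<1$.

If $14\epsilon HN^D\le\gamma/(D+1)$, Proposition B.1 gives both $\mathrm{Imb}\ge D+1-5\gamma/6$ and $\mathrm{Gap}\ge D+1$, contrary to the hypothesis. So $14\epsilon HN^D>\gamma/(D+1)$, which yields
$$1+A\ge\kappa^{-C}\epsilon^{-1/D}.$$
This is Theorem 4.2(i). Now take $\epsilon=1/T$ and let the decoder replay the scheduler. Making the deletions one at a time shows that $A\le S$. Hence $1+A\le\mathrm{Dmg}$, and equation 4 follows.

**Proof of the lower bound in Theorem 4.1(iii).** Keep $\epsilon=1/T$ and the same decoder. Choose an absolute constant $N$ with $8(5/N)^{1/4}\le2^{-10}$, and let $m=\lfloor\log_N(T/(14H))\rfloor$. If $m<1$, the bound $\mathrm{Dmg}\ge1$ suffices. Otherwise, either $A>m$ and so $\mathrm{Dmg}>m$, or $A\le m$ and equation 9 gives $\mathrm{Imb}\ge m/4$.

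### B.4 Lower Bound under Bounded Damage

Write $V=\mathrm{Imb}$ and assume $\mathrm{Dmg}\le D+1-\gamma$. Then

$$S\le(D-\gamma)(1-1/H),\qquad1+S\le2D. \tag{12}$$

In this subsection, put $R=\lceil2^{16}HVD^4/\gamma^3\rceil$ and $L_j=2R^j$. We show that $T<4L_D$. Since $V\ge\frac12$, this implies equation 5. Suppose instead that $T\ge4L_D$.

**Random subtexts.** Fix any text of length $T$. Keep all items of even index, and keep the item of odd index $u$ when $X_u=1$, where the $X_u$ are independent fair bits. Run the scheduler on the resulting subtext.

For an interval $I$ of original indices, let $\boldsymbol n_I(X)\in\mathbb Z^H$ count its retained items by position. Let $\bar{\boldsymbol n}_I$ be this vector with its mean coordinate subtracted from every coordinate. For a function $f$ of $X$, let $\partial_uf$ be its value at $X_u=1$ minus its value at $X_u=0$. If $u\in I$, then $\partial_u\boldsymbol n_I$ is an integer vector with sum 1.

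**Nested cells.** Let $o$ be uniform in $\{0,\dots,L_D-1\}$, and put $T'=(\lfloor T/L_D\rfloor-1)L_D\ge T/2$. For $0\le j\le D$, divide $(o,o+T']$ into cells of length $L_j$. Let $u$ be a uniform odd index in this range, and let $I_j(u)$ be its cell of length $L_j$.

Let $d_j$ be the number of items of $I_{j+1}(u)\setminus I_j(u)$ whose positions change when $X_u$ is flipped. These sets are disjoint, so

$$\sum_{j=0}^{D-1}\mathbb Ed_j\le S. \tag{13}$$

We show that every term is nearly $1-1/H$ or larger. Fix $j$, write $I=I_j(u)$ and $J=I_{j+1}(u)$, and set $p=\gamma/(64D^2L_j)$. Let $\Omega$ contain each odd index independently with probability $p$. Obtain $X'$ from $X$ by redrawing the bits in $\Omega$.

Let $i_u$ be the first coordinate at which $\partial_u\boldsymbol n_I(X')\ge1$. It does not depend on $X'_u$. Put
$$\rho=\|\partial_u\boldsymbol n_I(X)-\partial_u\boldsymbol n_I(X')\|_\infty.$$
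Each changed item of $J\setminus I$ alters a given count by at most one. Therefore

$$\partial_u\bar{\boldsymbol n}_J(X)[i_u]\ \ge\ 1-\frac1H-\rho-d_j. \tag{14}$$

**The effect of $u$ on its own cell is stable.** Fix $o$ and $u$. The two events $X_u=X'_u=b$, for $b\in\{0,1\}$, are disjoint. Each has probability at least $\frac14$ and is independent of the other bits. The triangle inequality gives
$$\mathbb E\rho\le4\,\mathbb E\|\boldsymbol n_I(X)-\boldsymbol n_I(X')\|_\infty.$$
Passing from $X$ to $X'$ flips at most $pT/2$ bits in expectation, and so inserts, deletes or reassigns at most $(1+S)pT/2$ items in expectation. There are at least $T/(2L_j)$ cells. Averaging over $u$ and using equation 12,

$$\mathbb E\rho\le4(1+S)pL_j\le\frac\gamma{8D}. \tag{15}$$

**The larger cells are balanced.** Let $\tilde{\boldsymbol Z}(t)$ be the vector $(Z_i)_i$ after the retained items of original index at most $t$. Let $\boldsymbol c$ be the time average of $(Z_i)_i$ over the subtext. Each time in the subtext corresponds to at most two values of $t$. By equation 2,
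$$\mathbb E\sum_{t=0}^T\|\tilde{\boldsymbol Z}(t)-\boldsymbol c\|_2^2\le2(T+1)HvV.$$
For $J=(s,t]$ we have $H\bar{\boldsymbol n}_J=\tilde{\boldsymbol Z}(t)-\tilde{\boldsymbol Z}(s)$. Each $t$ is a cell endpoint with probability at most $1/L_{j+1}$, and it borders at most two cells. Averaging over the at least $T/(2L_{j+1})$ cells,

$$\mathbb E\|\bar{\boldsymbol n}_J\|_2^2\le\frac{2L_{j+1}}T\cdot\frac4{H^2L_{j+1}}\cdot2(T+1)HvV\le2HV. \tag{16}$$

**Balance forces the effect to be cancelled.** For fixed $o$ and a fixed cell $J$, define
$$\boldsymbol W=\sum_{w\in\Omega\cap J}(2X_w-1)\,e_{i_w}.$$
Given the key, $\Omega$ and $X'$, the indices $i_w$ are fixed and the signs are independent and fair. So $\mathbb E\|\boldsymbol W\|_2^2=pL_{j+1}/2$.

For each odd $w$, the variables $X_w$ and $\mathbf 1[w\in\Omega]$ are independent of each other. They are also jointly independent of the key and the other coordinates of $X$ and $X'$, which determine $i_w$. Hence
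$$\mathbb E\langle\bar{\boldsymbol n}_J,\boldsymbol W\rangle=\frac p2\sum_{w\in J\text{ odd}}\mathbb E\,\partial_w\bar{\boldsymbol n}_J(X)[i_w].$$
The sum has $L_{j+1}/2$ terms. Average over $o$ and $J$, then apply the Cauchy–Schwarz inequality and equation 16. By the choice of $R$,

$$\mathbb E\,\partial_u\bar{\boldsymbol n}_J(X)[i_u]\le4\sqrt{\frac{HV}{pL_{j+1}}}\le\frac\gamma{8D}. \tag{17}$$

Equations 14, 15 and 17 give $\mathbb Ed_j\ge1-1/H-\gamma/(4D)$. By equation 13,
$$S\ge D(1-1/H)-\gamma/4.$$
This contradicts equation 12, because $1-1/H\ge\frac12$. The proof of Theorem 4.1 is complete. ∎

### B.5 Auxiliary Lemmas

**Lemma B.4** *If $r,r'$ are i.i.d. in $\{0,\dots,H-1\}$ and $d=|r-r'|$, then $\mathbb E\,d(H-d)\le2v$.*

*Proof.* The function $f(d)=d(H-d)$ is even on $\mathbb Z_H$ and has mean $2v$. Its cyclic second difference is $2H\,\mathbf 1[d=0]-2$. So for $a\ne0$, its normalized Fourier coefficient is
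$$\hat f(a)=\frac{1}{\cos(2\pi a/H)-1}<0.$$
Hence $\mathbb Ef(r-r')=\sum_a\hat f(a)\,|\mathbb Ee^{2\pi\mathrm iar/H}|^2\le\hat f(0)=2v$. ∎

**Lemma B.5** *Let $\hat Q_0=0$ and $\hat Q_t=\max(\hat Q_{t-1}-s_t,0)+Ma_t$. Suppose that the $s_t\sim\mathrm{Bernoulli}(\mu)$ and $a_t\sim\mathrm{Bernoulli}(1/R)$ are all independent, and that $M$ is a positive integer with $10M\le\mu R$. Then for all $t$,*
$$\Pr(\hat Q_t>0)\le\frac M{\mu R},\qquad\mathbb E\hat Q_t^2\le\frac{6M^3}{\mu R}.$$

*Proof.* The chain is monotone and starts at its least state, so $\mathbb Ef(\hat Q_{t+1})\ge\mathbb Ef(\hat Q_t)$ for every increasing $f$. Taking $f(q)=q$ gives
$$0\le-\mu\Pr(\hat Q_t>0)+M/R.$$
Now take $f(q)=q^3$. From state $q$, a service lowers $f$ by at least $q^2$, and an arrival raises it by at most $3q^2M+3qM^2+M^3\le5q^2M+3M^3$. Therefore
$$0\le-(\mu-5M/R)\,\mathbb E\hat Q_t^2+3M^3/R.$$
Since $\mu-5M/R\ge\mu/2$, the second bound follows. ∎
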